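\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GFT}{\mathsf{GFT}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\M}{\mathcal{M}}

\title{Asymptotically Efficient Dominant-Strategy Trade\\ in Symmetric Housing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study housing markets with money: each of $n$ agents owns one house, ends up with one house, and has a private value for every house. The agents' value vectors are drawn independently from a common known distribution. This distribution has finite mean but is otherwise arbitrary, so an agent's values may be correlated across houses. Symmetric bilateral trade is a special case with $n=2$.

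We show that there is a dominant-strategy truthful, ex-post individually rational and strongly budget-balanced mechanism that obtains a $1-O((\log n/n)^{1/8})$ fraction of the expected first-best gains from trade. The bound is uniform over distributions, although there are as many distinct goods as traders and only one unit of each. It persists when the agents' distributions differ by a bounded likelihood ratio, and a loss of order $1/n$ is unavoidable. We also determine the power of fixed prices: for identically distributed agents and every $n\ge2$, top trading cycles at the best fixed prices guarantees exactly $1/2$ of the first-best gains from trade.
\end{abstract}

\section{Introduction}

This paper asks how efficiently agents can exchange many different goods when truthful reporting must be a dominant strategy, participation is voluntary, and no money enters or leaves the market. We work in the housing market of Shapley and Scarf \cite{SS}, with monetary transfers. Each agent owns one house and has a private value for each of the $n$ houses. She is therefore both a buyer and a seller, and her type is multi-dimensional. Performance is measured by the \emph{gains from trade}, the increase in total value over the initial allocation. The benchmark is the \emph{first best}, which assigns the houses optimally.

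Already with one buyer and one seller the first best is unattainable \cite{MS}. The dominant-strategy mechanisms are then essentially fixed prices \cite{HR}, and for general distributions they guarantee no positive fraction of the gains from trade \cite{BD}. If the two values are identically distributed, however, a fixed price obtains one half \cite{McAfee08}. Kang, Pernice and Vondr\'ak \cite{KPV} determined the exact welfare guarantee in this symmetric case, and concluded that symmetry between agents is what makes such mechanisms effective.

How far does that principle reach? The usual route to efficiency in a large market is to have many trades of each good, so that its price can be predicted and a few trades can be sacrificed. This route is closed in a housing market. Each good has a single unit and a single seller, and its competitive price may remain random however large the market becomes. We show that symmetry is nevertheless enough. Fixed prices keep their guarantee of one half for every $n$. An ascending auction, in which owners are paid fixed prices and a small group of agents has low priority, obtains almost everything.

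\subsection{Prior Work}

\paragraph{Bilateral trade.} For identically distributed values, half of the gains from trade is obtained by posting the median \cite{McAfee08} or, for atomless distributions, a single sample \cite{BGG}. The mean is an optimal price, with welfare guarantee $(2+\sqrt2)/4$ \cite{KPV}. For arbitrary independent values, the fixed-price welfare guarantee was narrowed in \cite{CW,LRW} and is now known to be $0.738024\ldots$; see \cite{Lin} and the concurrent work credited there. Under Bayesian incentive compatibility, Deng, Mao, Sivan and Wang \cite{DMSW} obtained a constant fraction of the first-best gains from trade.

\paragraph{Markets with many goods.} The tight Bayesian guarantee is $1/2$ in single-dimensional matching markets \cite{BLWZ}. Bergemann et al.\ \cite{BCWWX} prove the same for multi-dimensional buyers and sellers with additive values and downward-closed constraints. With dominant strategies and budget balance in expectation, Bei et al.\ \cite{BLWZ} obtain $1/4$ for one unit-demand buyer with independent item values. Blumrosen and Dobzinski \cite{BD14} give dominant-strategy approximations to welfare in combinatorial exchanges.

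The closest asymptotic results are McAfee's trade reduction mechanism for a single good \cite{McAfee92} and the mechanism of Segal-Halevi, Hassidim and Aumann \cite{SHA}. The latter approaches the first best when there are boundedly many kinds of goods, each seller sells one kind, and the number of trades grows, under a further condition on market sizes or values. None of the results in this paragraph or the previous one needs symmetry, and these last two need no prior. Our assumptions are thus incomparable with theirs. We assume symmetry and a known prior, and in return allow $n$ distinct goods, multi-dimensional agents who both buy and sell, and any number of efficient trades.

\paragraph{Housing markets with money.} Miyagawa \cite{Miyagawa} characterized top trading cycles at fixed prices by strategy-proofness, individual rationality, budget balance and additional collusion-proofness requirements. These mechanisms are the natural counterpart of posted prices in bilateral trade. Andersson, Ehlers and Svensson \cite{AES16,AES20} study non-manipulable minimum-price mechanisms in which an occupant may keep her own house, and our auction builds on that idea. We know of no earlier constant-factor guarantee for dominant-strategy, budget-balanced mechanisms against the first-best gains from trade in general symmetric housing markets.

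We use deferred acceptance with contracts \cite{HM}, the equivalence of top trading cycles and random serial dictatorship \cite{AS,Knuth}, and the device of giving the surplus to an excluded agent \cite{Faltings}. The fact that a small excess of supply can transform a matching market is familiar from \cite{AKL}.

\subsection{Our Results}

Call a mechanism \emph{admissible} if it is dominant-strategy truthful, ex-post individually rational and strongly budget-balanced. Throughout, valuations are independent across agents, have finite means, and have distributions known to the designer.
\begin{enumerate}
\item Our main result is that every symmetric housing market has an admissible mechanism obtaining a $1-O((\log n/n)^{1/8})$ fraction of the first-best gains from trade (Theorem~\ref{thm:main}). If the agents' distributions are within a factor $\rho$ of one another, the bound on the loss is multiplied by $\rho^4$.
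\item In symmetric housing markets, the guarantee of fixed prices is exactly $1/2$ for every $n\ge2$ (Theorem~\ref{thm:half}). With a single item, the optimal welfare guarantee is the i.i.d.\ prophet constant of Hill and Kertz \cite{HK}. The constant $(2+\sqrt2)/4$ of \cite{KPV} is its value at $n=2$ (Corollary~\ref{cor:hk}).
\item Admissible mechanisms must lose an $\Omega(1/n)$ fraction in some symmetric markets (Proposition~\ref{prop:rate}). They have no positive guarantee if symmetry holds only within each of two groups, or if symmetric agents may hold two units (Proposition~\ref{prop:limits}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Market} & \textbf{Fixed prices} & \textbf{All admissible mechanisms}\\ \hline
Symmetric bilateral trade \cite{HR,McAfee08,KPV} & $1/2$* & $1/2$*\\ \hline
Symmetric housing market & $1/2$* & between $1-\tilde O(n^{-1/8})$ and $1-\Omega(1/n)$\\ \hline
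Housing market with two symmetric groups & $0$* & $0$*\\ \hline
\end{tabular}
\caption{Worst-case fractions of the first-best gains from trade. An asterisk denotes an exact value. The last two rows are proved here; the last adapts an example of \cite{BD}.}
\end{table}

\section{Model}

\paragraph{Housing Markets.} There are $n\ge2$ agents and $n$ houses, and agent $i$ initially owns house $i$. Her valuation is a vector $v_i=(v_{i1},\dots,v_{in})\in\R^n$. The vectors $v_i\sim F_i$ are independent and have finite means. For $\rho\ge1$, the market is \emph{$\rho$-symmetric} if
\[
F_i(E)\le\rho\,F_k(E)\qquad\text{for all agents $i,k$ and all Borel sets $E\subseteq\R^n$}.
\]
It is \emph{symmetric} if this holds with $\rho=1$. An agent who owns nothing is modeled as owning a \emph{null} house, which everyone values at zero. The model thus includes bilateral trade, double auctions, and exchanges among unit-demand agents who each own at most one item.

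\paragraph{Mechanisms.} A deterministic mechanism maps the reports to a permutation $\sigma$ and payments $P_1,\dots,P_n\in\R$. Agent $i$ receives house $\sigma(i)$, and her utility is $v_{i\sigma(i)}-v_{ii}-P_i$. The mechanism is \emph{admissible} if the following hold:
\begin{itemize}
\item whatever the others report, a truthful report maximizes an agent's utility;
\item whatever the others report, a truthful report gives nonnegative utility;
\item $\sum_iP_i=0$ at every profile of reports.
\end{itemize}
A randomized mechanism is admissible if it is admissible for every outcome of its coins.

\paragraph{Gains From Trade.} For a mechanism with allocation $\sigma$, we write
\[
\GFT=\E\Big[\sum_i(v_{i\sigma(i)}-v_{ii})\Big],\qquad
\OPT=\E\Big[\max_\tau\sum_i(v_{i\tau(i)}-v_{ii})\Big],
\]
where $\tau$ ranges over permutations. The \emph{welfare} is $\GFT+\sum_i\E[v_{ii}]$. When values are nonnegative, an approximation to the gains from trade implies the same approximation to welfare. A randomized mechanism can always be made deterministic, without decreasing $\GFT$, by fixing its coins.

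\paragraph{Price Systems.} Fix an increment $\Delta>0$. A \emph{price system} is a pair $(q,\nu)$, where $q\in\R^n$ is a vector of base prices and $\nu$ is a distribution over linear orders of the houses. For an integer $t\ge0$, the \emph{contract} $(j,t)$ stands for house $j$ at price $q_j+t\Delta$.

The mechanism draws an order $\pi_i\sim\nu$ independently for each agent. It sorts her contracts by decreasing $v_{ij}-q_j-t\Delta$. Ties occur only between different houses, and are broken by $\pi_i$. Her \emph{ranking} $r_i$ is the shortest initial segment of this order that contains $(j,0)$ for every $j$. Rankings are finite, so they range over a countable set. We write $\lambda_i$ for the law of $r_i$. In a $\rho$-symmetric market, $\lambda_i\le\rho\lambda_k$ for all $i,k$.

Given a ranking $r$, write $j\succ k$ if $(j,0)$ precedes $(k,0)$, and let
\[
A_k(r)=\{h:h\succ k\}.
\]
We use $\succ_i$ for the order given by $r_i$.

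\section{Main Results}

We begin with a lemma that produces the prices for both of our mechanisms. We then treat fixed prices, prove the main theorem, and describe its limits.

\subsection{Balanced Prices}

The lemma says that prices can equalize any continuous measure of popularity, provided that an almost unanimously preferred house counts as more popular.

\begin{lem}\label{lem:balance}
Let $s_1,\dots,s_n$ be real functions of $n$-tuples $\lambda=(\lambda_1,\dots,\lambda_n)$ of distributions over rankings, continuous in total variation. Suppose there is $\gamma>0$ such that, for all houses $j\ne k$,
\[
\lambda_i(j\succ k)\ge1-\gamma\ \text{ for all $i$}\quad\Longrightarrow\quad s_j(\lambda)>s_k(\lambda).
\]
Then for any $F_1,\dots,F_n$ and $\Delta$, some price system satisfies $s_1(\lambda)=\dots=s_n(\lambda)$.
\end{lem}

The proof is a fixed-point argument, given in Appendix~\ref{app}. The distribution $\nu$ is needed only to handle ties.

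\subsection{Best-Possible Approximation by Fixed Prices}

In \emph{top trading cycles} (TTC), each remaining agent points to the owner of her favorite remaining house. The agents on a cycle trade and leave, and the process repeats. The \emph{fixed-price mechanism} for $(q,\nu)$ runs TTC on the orders $\succ_i$ and charges $P_i=q_{\sigma(i)}-q_i$. The increment $\Delta$ plays no role here. TTC is strategy-proof and individually rational for strict orders \cite{SS,Roth}, and the payments sum to zero, so this mechanism is admissible.

\begin{thm}\label{thm:half}
Every symmetric housing market has a fixed-price mechanism with $\GFT\ge\frac12\OPT$. For every $n\ge2$, the constant $1/2$ is best possible for fixed-price mechanisms, even with random prices and arbitrary tie-breaking.
\end{thm}

\begin{proof}
In \emph{serial dictatorship}, the agents take turns choosing their favorite remaining house. For every profile of strict orders, TTC from a uniformly random endowment and serial dictatorship in a uniformly random order give the same distribution over assignments \cite{AS,Knuth}. The pairs $(v_i,\pi_i)$ are i.i.d. Hence the fixed-price mechanism has the same expected welfare as serial dictatorship in the order $1,\dots,n$, and we analyze the latter.

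Let $T_j$ be the step at which house $j$ is taken, and put $s_j=-\E[T_j]$. These functions are continuous in $\lambda$. If all agents have $j\succ_i k$, then $T_j\le T_k-1$, while $T_j\le T_k+n$ always. Lemma~\ref{lem:balance} therefore applies with $\gamma=1/(4n^2)$. Since $\sum_jT_j=n(n+1)/2$, it gives a price system with
\[
\E[T_j]=\frac{n+1}2\qquad\text{for every house $j$}.
\]
Let $R_t$ be the set of houses available at step $t$. The maximum of $k$ distinct integers exceeds their average by at least $(k-1)/2$. So for every fixed set $A$ of $k\ge1$ houses,
\begin{equation}\label{eq:last}
\sum_{t=1}^n\pr[R_t\cap A\ne\emptyset]=\E\Big[\max_{j\in A}T_j\Big]\ge\frac{n+1}2+\frac{k-1}2=\frac{n+k}2 .
\end{equation}
Fix $u\in\R^n$ with sorted coordinates $u_{(1)}\ge\dots\ge u_{(n)}$. Applying \eqref{eq:last} to the top $k$ houses of $u$, for each $k$, gives
\[
\sum_{t=1}^n\E\Big[\max_{j\in R_t}u_j\Big]
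\ge nu_{(n)}+\sum_{k=1}^{n-1}(u_{(k)}-u_{(k+1)})\frac{n+k}2
=\frac n2\max_ju_j+\frac12\sum_ju_j .
\]
The valuation of agent $t$ is independent of $R_t$. We may therefore average this inequality over $u$ distributed as $v_1-q$. Every house is allocated once, so the prices cancel and
\[
\GFT\ge\frac12\Big(n\,\E\big[\max_ju_j\big]-\sum_j\E[u_j]\Big).
\]
The expression in parentheses is at least $\OPT$, because $v_{i\tau(i)}-q_{\tau(i)}\le\max_j(v_{ij}-q_j)$ for every $\tau$ and $i$.

For tightness, fix $n$ and let $\zeta\to0$. With probability $\zeta$, an agent has value $1$ for one uniformly random house. All her other values are $0$. Add independent noise, uniform on $[0,\zeta^2]$, to every value, so that ties have probability zero at any prices. In serial dictatorship, if agent $t$ has a special house, it is available with probability $(n-t+1)/n$. The welfare is thus at most $\zeta(n+1)/2+O(\zeta^2)$, uniformly over prices. The initial welfare is $\zeta+O(\zeta^2)$ and the first-best welfare is $n\zeta+O(\zeta^2)$. Hence $\GFT/\OPT\le1/2+O(\zeta)$.
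\end{proof}

The same reduction explains the constant in \cite{KPV}. For i.i.d.\ nonnegative $X_1,\dots,X_n$, let $V_n$ be the largest expected value of a stopping rule that must select one of them. Hill and Kertz \cite{HK} determined the least $a_n$ for which $\E[\max_iX_i]\le a_nV_n$ always holds. One has $1/a_2=(2+\sqrt2)/4$, and $1/a_n\to0.745\ldots$ \cite{Kertz}.

\begin{cor}\label{cor:hk}
Suppose house $1$ has i.i.d.\ nonnegative values $X_1,\dots,X_n$ and the other houses are null. The maximum over price systems of the welfare of the fixed-price mechanism is $V_n$. Its worst-case ratio to the first-best welfare is therefore $1/a_n$.
\end{cor}

\begin{proof}
Serial dictatorship allocates house $1$ by a randomized stopping rule, so its welfare is at most $V_n$. Conversely, set $q_1=0$ and $q_{t+1}=-V_{n-t}$ for $1\le t<n$. If house $1$ remains at step $t<n$, the cheapest remaining null house has price $-V_{n-t}$. Agent $t$ then takes house $1$ if $X_t>V_{n-t}$ and leaves it if $X_t<V_{n-t}$. This is an optimal stopping rule.
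\end{proof}

\subsection{Approaching the First Best}

\begin{thm}\label{thm:main}
Every $\rho$-symmetric housing market with $n\ge2$ agents has a deterministic admissible mechanism with
\[
\GFT\ \ge\ \Big(1-30\rho^4\Big(\frac{\ln n}{n}\Big)^{1/8}\Big)\,\OPT .
\]
\end{thm}

We first describe the idea. Each owner is paid the base price of her house, and the houses are sold by an ascending auction that starts at the base prices. An owner may always take her house back at no net cost. This can be made admissible, and it is nearly efficient if each house is rarely taken back.

The difficulty is that supply equals demand. Suppose there are two equally large neighborhoods, and each agent prefers one at random. A chance excess demand of order $\sqrt n$ can raise all prices in one neighborhood. A constant fraction of the owners may then keep their houses, and the gains from trading within that neighborhood are lost.

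To prevent this, we make a small fraction of the agents \emph{passive}. They bid only base prices and yield to everyone else. To the other bidders, a house that a passive agent has bought looks like spare supply. But passive agents can also take their houses back. We must choose base prices under which enough of them decline to do so, and under which the spare supply is attractive to almost every owner.

\paragraph{Parameters.} Set
\[
\eps=3\Big(\frac{\rho^2\ln n}{n}\Big)^{1/8},\qquad \beta=\frac{\eps^2}6,\qquad m=\frac{\eps\beta n}{\rho},\qquad \Delta=\frac{\eps\,\OPT}{n}.
\]
We will prove $\GFT\ge(1-10\rho^3\eps)\OPT$, which implies the theorem. We may assume that $\OPT>0$ and $\rho^3\eps\le1/10$, since otherwise the mechanism that never trades suffices. Then $n\ge\eps n\ge\eps^2n\ge\eps^8n=3^8\rho^2\ln n$, and we have
\begin{equation}\label{eq:params}
\eps m=13.5\sqrt{n\ln n},\qquad \eps\ge\frac2n,\qquad \eps^2n\ge8\ln n,\qquad \rho^2\le n .
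\end{equation}

\paragraph{The Mechanism.} Given a price system $(q,\nu)$, the mechanism proceeds as follows.
\begin{enumerate}
\item Independently label each agent \emph{passive} with probability $\eps$ and \emph{active} otherwise. Choose a uniformly random agent $z$, the \emph{sink}, and relabel her \emph{frozen}. Draw the orders $\pi_i$ and compute the rankings from the reports.
\item A \emph{bid} $(i,j,t)$ is a request by agent $i$ for the contract $(j,t)$. The bid $(i,i,0)$ is her \emph{claim}. An active agent's list consists of the bids for all contracts that she ranks above $(i,0)$, in order, followed by her claim. A passive agent's list is the same with all bids having $t>0$ deleted. A frozen agent's list consists of her claim alone.
\item Each house gives top priority to its owner's claim. Next come the bids of other active agents, by decreasing $t$, and last come the bids of other passive agents. Remaining ties are broken by the bidder's index.
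\item Run deferred acceptance. While some agent has no bid held, one such agent makes the next bid on her list. The house holds the highest-priority bid it has received and rejects any other.
\item If $(i,j,t)$ is held at the end, agent $i$ receives house $j$ and pays $q_j+t\Delta-q_i$. The sink receives all the surcharges $t\Delta$.
\end{enumerate}
Lists are finite and claims are never rejected, so step 4 ends with a perfect matching. We say that an agent \emph{keeps} her house if she makes her claim.

\begin{lem}\label{lem:adm}
For every price system, the mechanism is admissible.
\end{lem}

\begin{proof}
Fix the coins. The base prices cancel and the sink receives the surcharges, so the payments sum to zero. Every bid on a truthful list gives nonnegative utility. The sink's report is ignored.

For the other agents we use the following case of \cite[Theorem 11]{HM}. Suppose there are finitely many possible contracts, each between one agent and one house, each party signs at most one, and preferences are strict. Then in agent-proposing deferred acceptance, no agent obtains a contract that she prefers by misreporting her list. Our priorities do not depend on the reports, and a comparison of two reports involves finitely many bids. A truthful list orders the agent's permitted bids consistently with her utility, and omits only bids that are no better than her claim. So no misreport increases her utility.
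\end{proof}

The next lemma shows that, up to rounding, losses come only from inactive agents and kept houses. Define
\[
c_{ik}=(v_{ik}-q_k-v_{ii}+q_i)_+ ,
\]
which depends only on $v_i$ and vanishes for $k=i$. For $k\ne i$, let $G_{ik}$ be the event that agent $i$ is active and agent $k$ does not keep her house.

\begin{lem}\label{lem:account}
In every realization and for every permutation $\tau$,
\[
\sum_i(v_{i\sigma(i)}-v_{ii})+n\Delta\ \ge\sum_{i:\,\tau(i)\ne i}c_{i\tau(i)}\,\1_{G_{i\tau(i)}} .
\]
\end{lem}

\begin{proof}
Let $t_k\Delta\ge0$ be the final surcharge on house $k$. Let $u_i\ge0$ be the utility of agent $i$, not counting the transfer to the sink. The realized gains from trade equal $\sum_iu_i+\Delta\sum_kt_k$. On $G_{ik}$, the bid $(i,k,t_k+1)$ would outrank the bid finally held by house $k$, so it was never made. Agent $i$ bid for every contract that she ranks above her final one. Hence
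\[
u_i\ge v_{ik}-q_k-(t_k+1)\Delta-v_{ii}+q_i .
\]
It follows that $u_i+(t_k+1)\Delta\ge c_{ik}\1_{G_{ik}}$ in all cases. Sum over the pairs $(i,\tau(i))$.
\end{proof}

\paragraph{Markets With Spare Houses.} For the analysis we also allow the label \emph{absent}. An absent agent makes no bids, but her house stays available. A \emph{market} $\M$ specifies a label and a ranking for each agent. Let $L(\M)$ be the set of houses that receive no bid in deferred acceptance. Its size is the number of absent agents.

Call a set of bids \emph{closed} if it contains a bid from an agent's list whenever every earlier bid on that list is outranked, at its house, by a member of the set. The following standard facts are proved in Appendix~\ref{app}.

\begin{lem}\label{lem:da}
The bids made in a market form the smallest closed set, whatever the order of bidding. Making an absent agent present deletes one house from $L(\M)$ and adds none. Consequently, for any set $A$ of houses, changing one agent's label and ranking changes $|A\cap L(\M)|$ by at most $1$.
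\end{lem}

The market of the actual mechanism has no spare houses. We compare it with $n$ markets that may have many. For each house $j$, obtain $\M_j$ from the actual market by relabeling every passive agent $h$ as follows: she becomes absent if $j\succ_hh$, and frozen otherwise.

\begin{lem}\label{lem:lasthouse}
In every realization there is a house $j$ such that every active agent $k$ who keeps her house satisfies $A_k(r_k)\cap L(\M_j)=\emptyset$.
\end{lem}

\begin{proof}
Fix a run of the actual mechanism, and let $j$ be the house that receives its last bid. This bid causes no rejection, since otherwise the run would continue. So it is the only bid that $j$ receives, and $j$ never rejects anyone. In particular, a passive agent $h$ with $j\succ_hh$ never reaches her claim.

Call a bid \emph{strong} if it is a claim or a bid of an active agent. Only strong bids can outrank a strong bid. We show by induction on time that every strong bid of the actual run is also made in $\M_j$.

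If the bid is the claim of the sink or of a passive agent, then that agent is frozen in $\M_j$ and makes her claim there. Otherwise the bidder is active. Each earlier bid on her list has been rejected, and so is outranked by a strong bid that has already been made. By induction those strong bids are made in $\M_j$. The bids made in $\M_j$ form a closed set, so they include the current bid.

Finally, an active agent $k$ who keeps her house has bid on every house in $A_k(r_k)$. These bids are strong, so none of these houses lies in $L(\M_j)$.
\end{proof}

\paragraph{Choosing the Prices.} We have no control over the last house $j$, so we compare all the markets $\M_j$ with a single \emph{reference market} $\M_0$. In $\M_0$, the rankings $r_i\sim\lambda_i$ are independent. Each agent is independently active with probability $1-\eps$, absent with probability $\eps\beta/\rho$, and frozen otherwise. The expected number of absent agents is $m$, so
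\[
\mu(h)=\frac1m\,\pr[h\in L(\M_0)]
\]
is a probability distribution on houses. It depends continuously on $\lambda$, and $\mu(h)\le1/m\le\eps$ by \eqref{eq:params}. Say that a ranking $r$ is \emph{attached} to house $k$ if $\mu(A_k(r))\le\eps$. In other words, little of the spare supply is ranked above $k$.

Let $\varphi(x)=\min\{1,(2-x/\eps)_+\}$, and define
\[
S_k(r)=\varphi\big(\mu(A_k(r))\big)+\eps\Big(1-\frac{|A_k(r)|}n\Big),\qquad s_k(\lambda)=\E_{r\sim\lambda_1}[S_k(r)].
\]
The first term is a continuous version of attachment. The second is a small multiple of the Borda score. We have $0\le S_k\le1+\eps$, and
\begin{equation}\label{eq:mono}
j\succ k\quad\Longrightarrow\quad S_j(r)-S_k(r)\ge\frac\eps n\big(|A_k(r)|-|A_j(r)|\big)\ge\frac\eps n .
\end{equation}
The functions $s_k$ are continuous in $\lambda$, so Lemma~\ref{lem:balance} applies with $\gamma=\eps/(4n)$. \emph{The mechanism uses a price system with $s_1=\dots=s_n$.} From now on $\lambda$ and $\mu$ refer to this system. Write $p_{jk}=\lambda_1(j\succ k)$, with $p_{jj}=0$.

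\begin{lem}\label{lem:prices}
The chosen price system has the following properties.
\begin{enumerate}
\item[(a)] For every agent $i$ and house $k$, $\pr[r_i\text{ is attached to }k]\le4\rho\eps$.
\item[(b)] For every house $j$, $\sum_k(\beta-p_{jk})_+\le\beta(1+\eps n/2)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) In any ranking, the houses $k$ with $\mu(A_k(r))<2\eps$ form an initial segment. Its $\mu$-measure is at most $2\eps+\max_h\mu(h)\le3\eps$. Hence $\sum_k\mu(k)S_k(r)\le4\eps$. Taking expectations shows that the common value of the $s_k$ is at most $4\eps$. Since $S_k(r)\ge1$ when $r$ is attached to $k$, this event has $\lambda_1$-probability at most $4\eps$. Now use $\lambda_i\le\rho\lambda_1$.

(b) Let $Q=\{k\ne j:p_{jk}<\beta\}$ and $b=|Q|$. For $r\sim\lambda_1$, let $N$ be the number of houses of $Q$ ranked above $j$, so that $\E[N]\ge(1-\beta)b$. These houses occupy distinct positions. By \eqref{eq:mono},
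\[
\sum_{k\in Q}\big(S_k(r)-S_j(r)\big)\ge\frac{\eps N^2}{2n}-(1+\eps)(b-N).
\]
The left side has expectation zero. Jensen's inequality gives $\eps(1-\beta)^2b^2/(2n)\le(1+\eps)\beta b$. Since $\eps\le1/10$, we get $b\le3\beta n/\eps=\eps n/2$. Only houses in $Q\cup\{j\}$ contribute to the sum in (b), and each contributes at most $\beta$.
\end{proof}

Part (a) says that each owner is rarely attached to her house. Part (b) ensures that every $\M_j$ retains most of the spare supply of $\M_0$. It follows that an active owner who is not attached almost always sells.

\begin{lem}\label{lem:keep}
Let $D_k$ be the event that agent $k$ is active, $r_k$ is not attached to house $k$, and agent $k$ keeps her house. For every $i\ne k$, we have $\pr[D_k\mid v_i]\le n^{-7}$.
\end{lem}

\begin{proof}
Fix a house $j$ and a set $A$ with $\mu(A)>\eps$, and let $Y=|A\cap L(\M_j)|$. For the moment, omit the selection of the sink. In $\M_j$, each agent $h$ is then independently active with probability $1-\eps$, absent with probability $\eps\lambda_h(j\succ h)\ge\eps p_{jh}/\rho$, and frozen otherwise. An active agent's ranking has law $\lambda_h$, and the rankings of absent and frozen agents do not affect the bidding.

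We can therefore couple $\M_j$ with $\M_0$ so that the active agents and their rankings agree, and agent $h$ is absent in $\M_0$ but frozen in $\M_j$ with probability at most $(\eps/\rho)(\beta-p_{jh})_+$. By Lemma~\ref{lem:da}, inserting such an agent removes at most one spare house from $A$, and deleting an agent removes none. Lemma~\ref{lem:prices}(b) and $m\le n$ give
\[
\E[Y]\ge m\mu(A)-\frac{\eps\beta}{\rho}\Big(1+\frac{\eps n}2\Big)\ge\frac{\eps m}2-1 .
\]

Now restore the sink. Condition on her identity and on the labels, valuations and tie-breaking orders of agents $i$ and $k$, and suppose that $r_k$ is not attached to $k$. The set $A=A_k(r_k)$ is now fixed, and $\mu(A)>\eps$. We have altered the data of at most three agents. By Lemma~\ref{lem:da} and \eqref{eq:params}, the conditional mean of $Y$ is at least
\[
\frac{\eps m}2-4\ge2\sqrt{n\ln n}.
\]
Moreover, $Y$ is a function of the independent data of the remaining agents, and each agent affects it by at most $1$. The bounded differences inequality \cite{McDiarmid} states that such a function falls below its mean by $x$ or more with probability at most $e^{-2x^2/n}$. So $Y=0$ has conditional probability at most $n^{-8}$. By Lemma~\ref{lem:lasthouse}, the event $D_k$ forces $Y=0$ for some $j$. A union bound over $j$ finishes the proof.
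\end{proof}

It remains to check that the kept houses are not disproportionately those with large gains from trade. This needs some care because values are unbounded.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma=\GFT+n\Delta$ and $C=\sum_{i\ne k}\E[c_{ik}]$. For $i\ne k$, let $I_{ik}$ be the event that $i$ or $k$ is not active. It is independent of the valuations and has probability at most $2\eps+2/n\le3\eps$. Let $a_{hk}$ be the indicator that $r_h$ is attached to house $k$. Then
\begin{equation}\label{eq:union}
\1_{G_{ik}}\ge1-\1_{I_{ik}}-a_{kk}-\1_{D_k}.
\end{equation}

We first bound $C$. Since $a_{kk}$ is independent of $v_i$, Lemmas~\ref{lem:prices}(a) and~\ref{lem:keep} give
\[
\pr[G_{ik}\mid v_i]\ge1-3\eps-4\rho\eps-n^{-7}\ge\frac14 .
\]
Apply Lemma~\ref{lem:account} to the $n-1$ nontrivial cyclic shifts of $\{1,\dots,n\}$, take expectations and add. This yields
\begin{equation}\label{eq:crude}
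C\le4n\Gamma .
\end{equation}

Next, let $x_{ik}$ be the fraction of the welfare-maximizing permutations that give house $k$ to agent $i$. Put $w_{ik}=c_{ik}x_{ik}$ and $H=\sum_{i\ne k}\E[w_{ik}]$. Base prices cancel along a permutation, so $H\ge\OPT$. Average Lemma~\ref{lem:account} over the welfare-maximizing permutations, and use \eqref{eq:union}, Lemma~\ref{lem:keep} and $w_{ik}\le c_{ik}$. We obtain
\begin{equation}\label{eq:almost}
\Gamma\ge(1-3\eps)H-\sum_{i\ne k}\E[w_{ik}a_{kk}]-n^{-7}C .
\end{equation}

Fix $i\ne k$. For any $h\ne i$, interchanging $(v_k,\pi_k)$ and $(v_h,\pi_h)$ leaves $w_{ik}$ unchanged and turns $a_{kk}$ into $a_{hk}$. It changes the joint law by a factor of at most $\rho^2$. Hence $\E[w_{ik}a_{kk}]\le\rho^2\E[w_{ik}a_{hk}]$. Averaging over $h$,
\[
\E[w_{ik}a_{kk}]\le\rho^2\,\E[w_{ik}Z],\qquad\text{where }Z=\frac1{n-1}\sum_{h\ne i}a_{hk}.
\]
The variable $Z$ is an average of independent indicators, is independent of $v_i$, and has mean at most $4\rho\eps$. By Hoeffding's inequality and \eqref{eq:params},
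\[
\pr[Z>5\rho\eps]\le e^{-2\eps^2(n-1)}\le n^{-8}.
\]
Since $w_{ik}Z\le5\rho\eps\,w_{ik}+c_{ik}\1_{Z>5\rho\eps}$ and $\rho^2\le n$, it follows that
\[
\E[w_{ik}a_{kk}]\le5\rho^3\eps\,\E[w_{ik}]+n^{-7}\,\E[c_{ik}].
\]
Substituting this and \eqref{eq:crude} into \eqref{eq:almost} gives
\[
(1+8n^{-6})\,\Gamma\ge(1-8\rho^3\eps)H\ge(1-8\rho^3\eps)\OPT .
\]
As $8n^{-6}\le\eps$ and $n\Delta=\eps\OPT$, we conclude that $\GFT\ge(1-10\rho^3\eps)\OPT$. The mechanism is admissible by Lemma~\ref{lem:adm}, and fixing its coins makes it deterministic.
\end{proof}

\subsection{Limits of Admissible Mechanisms}

The first of our two negative results shows that the loss in Theorem~\ref{thm:main} cannot decay faster than polynomially.

\begin{prop}\label{prop:rate}
For every $n\ge2$ there is a symmetric housing market with $\OPT>0$ in which every admissible mechanism has $\GFT\le\big(1-\frac1{500n}\big)\OPT$.
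\end{prop}

The second shows that a large number of similar agents is not sufficient by itself. In part (b), admissibility and gains from trade are defined as before, with allocations of units in place of permutations.

\begin{prop}\label{prop:limits}
Let $n\ge2$ and $\theta>0$. In each of the following settings there is an instance with $\OPT>0$ in which every admissible mechanism has $\GFT\le\theta\,\OPT$.
\begin{enumerate}
\item[(a)] A housing market whose agents are split into two prescribed nonempty groups, with independent valuations that are identically distributed within each group.
\item[(b)] A market in which each agent owns one unit of a common good and may hold up to two units, with i.i.d.\ concave valuations.
\end{enumerate}
\end{prop}

Both propositions are proved in Appendix~\ref{app} by embedding an instance of bilateral trade.

\section{Concluding Remarks}

In bilateral trade, restricting to dominant strategies is essentially the same as restricting to fixed prices. In symmetric housing markets the two restrictions have very different costs. Fixed prices lose half of the gains from trade in the worst case at every market size, while the loss from dominant strategies, ex-post participation and exact budget balance together tends to zero uniformly over priors.

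Theorem~\ref{thm:main} is an asymptotic existence result. Its bound is informative only for very large $n$, and its base prices come from a fixed-point theorem. We do not claim that they can be computed efficiently. The optimal loss lies between $\Omega(1/n)$ and $\tilde O(n^{-1/8})$, and its exponent remains open.

The informational question raised in \cite{KPV} also has a counterpart here. Our mechanism uses the prior only to set the price system and the bid increment. It would be interesting to know how many samples are needed for this, and whether the first best can be approached with no prior at all.

\begin{thebibliography}{99}\small
\bibitem{AS} A. Abdulkadiro\u{g}lu and T. S\"onmez. Random serial dictatorship and the core from random endowments in house allocation problems. \emph{Econometrica}, 1998.
\bibitem{AES16} T. Andersson, L. Ehlers and L.-G. Svensson. Transferring ownership of public housing to existing tenants: a market design approach. \emph{J. Econ. Theory}, 2016.
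\bibitem{AES20} T. Andersson, L. Ehlers and L.-G. Svensson. Non-manipulable house exchange under (minimum) equilibrium prices. Working Paper 2020:28, Lund University, 2020.
\bibitem{AKL} I. Ashlagi, Y. Kanoria and J. Leshno. Unbalanced random matching markets: the stark effect of competition. \emph{J. Polit. Econ.}, 2017.
\bibitem{BGG} M. Babaioff, K. Goldner and Y. Gonczarowski. Bulow--Klemperer-style results for welfare maximization in two-sided markets. \emph{SODA}, 2020.
\bibitem{BLWZ} X. Bei, B. Li, W. Wu and S. Zhou. Second-best gains from trade in matching markets. arXiv:2609.18724, 2026.
\bibitem{BCWWX} D. Bergemann, Y. Cai, K. Wang, J. Wu and R. Xu. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489, 2026.
\bibitem{BD14} L. Blumrosen and S. Dobzinski. Reallocation mechanisms. \emph{EC}, 2014.
\bibitem{BD} L. Blumrosen and S. Dobzinski. (Almost) efficient mechanisms for bilateral trading. \emph{Games Econ. Behav.}, 2021.
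\bibitem{CW} Y. Cai and J. Wu. On the optimal fixed-price mechanism in bilateral trade. \emph{STOC}, 2023.
\bibitem{DMSW} Y. Deng, J. Mao, B. Sivan and K. Wang. Approximately efficient bilateral trade. \emph{STOC}, 2022.
\bibitem{Faltings} B. Faltings. A budget-balanced, incentive-compatible scheme for social choice. \emph{Agent-Mediated Electronic Commerce}, 2004.
\bibitem{HR} K. Hagerty and W. Rogerson. Robust trading mechanisms. \emph{J. Econ. Theory}, 1987.
\bibitem{HM} J. Hatfield and P. Milgrom. Matching with contracts. \emph{Amer. Econ. Rev.}, 2005.
\bibitem{HK} T. Hill and R. Kertz. Comparisons of stop rule and supremum expectations of i.i.d.\ random variables. \emph{Ann. Probab.}, 1982.
\bibitem{KPV} Z. Y. Kang, F. Pernice and J. Vondr\'ak. Fixed-price approximations in bilateral trade. \emph{SODA}, 2022. arXiv:2107.14327.
\bibitem{Kertz} R. Kertz. Stop rule and supremum expectations of i.i.d.\ random variables: a complete comparison by conjugate duality. \emph{J. Multivariate Anal.}, 1986.
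\bibitem{Knuth} D. Knuth. An exact analysis of stable allocation. \emph{J. Algorithms}, 1996.
\bibitem{Lin} T. Lin, Y. Shi, K. Dong, J. Li, S. Yu and H. Zhang. The exact welfare guarantee of fixed-price bilateral trade. arXiv:2609.35888, 2026.
\bibitem{LRW} Z. Liu, Z. Ren and Z. Wang. Improved approximation ratios of fixed-price mechanisms in bilateral trades. \emph{STOC}, 2023.
\bibitem{McAfee92} R. P. McAfee. A dominant strategy double auction. \emph{J. Econ. Theory}, 1992.
\bibitem{McAfee08} R. P. McAfee. The gains from trade under fixed price mechanisms. \emph{Applied Economics Research Bulletin}, 2008.
\bibitem{McDiarmid} C. McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem{Miyagawa} E. Miyagawa. House allocation with transfers. \emph{J. Econ. Theory}, 2001.
\bibitem{MS} R. Myerson and M. Satterthwaite. Efficient mechanisms for bilateral trading. \emph{J. Econ. Theory}, 1983.
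\bibitem{Roth} A. Roth. Incentive compatibility in a market with indivisible goods. \emph{Economics Letters}, 1982.
\bibitem{SHA} E. Segal-Halevi, A. Hassidim and Y. Aumann. Double auctions in markets for multiple kinds of goods. \emph{IJCAI}, 2018. arXiv:1604.06210.
\bibitem{SS} L. Shapley and H. Scarf. On cores and indivisibility. \emph{J. Math. Econ.}, 1974.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
We first perturb the valuations. For $0<\eta\le1$, replace $v_i$ by $v_i+\eta\xi_i$, where the $\xi_i$ are independent and uniform on $[0,1]^n$. Let $\lambda^\eta(q)$ be the resulting tuple of laws of the rankings at base prices $q$. For each $q$, almost surely there are no ties and the rankings are constant in a neighborhood of $q$. Thus $q\mapsto\lambda^\eta(q)$ is continuous in total variation.

Choose $K>0$ with $\pr[v_{ik}-v_{ij}\ge K-1]\le\gamma$ for all $i,j,k$. Abbreviate $s_j=s_j(\lambda^\eta(q))$, and let $\bar s$ be the average of the $s_j$. By hypothesis, $q_k-q_j=K$ implies $s_j>s_k$. Consider the continuous map of $[0,K]^n$ to itself given by
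\[
q_j\longmapsto\min\{K,(q_j+s_j-\bar s)_+\}.
\]
By Brouwer's theorem it has a fixed point $q^\eta$. If the scores there were unequal, we would have $s_j<\bar s<s_k$ for some $j,k$. This forces $q^\eta_j=0$ and $q^\eta_k=K$, and hence $s_j>s_k$, a contradiction. So the scores of $\lambda^\eta(q^\eta)$ are equal.

Now let $\eta\to0$ along a sequence for which $q^\eta$ converges to some $q$. Put $e_i^\eta=\eta\xi_i+q-q^\eta$, and let $\nu^\eta$ be the law of the decreasing order of its coordinates. This law does not depend on $i$. Passing to a subsequence, we may assume that $\nu^\eta\to\nu$. The perturbed agent sorts contracts by
\[
(v_{ij}-q_j-t\Delta)+e^\eta_{ij},
\]
and $e_i^\eta\to0$ uniformly. For fixed $v_i$, the numbers in parentheses lie in finitely many arithmetic progressions with the same difference, so distinct ones are separated by a positive gap. For all sufficiently small $\eta$, depending on $v_i$, the perturbed ranking is therefore the ranking at prices $q$ with ties broken by the order of $e_i^\eta$. That order is independent of $v_i$ and has law $\nu^\eta$.

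By dominated convergence, $\lambda^\eta(q^\eta)$ converges in total variation to the tuple of laws induced by $(q,\nu)$. By continuity, the scores of $(q,\nu)$ are equal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:da}]
An agent makes a bid only after each of her earlier bids has been outranked by a bid already made. By induction on time, every bid of a run belongs to every closed set. Conversely, an agent's final bid is not outranked by any bid of the run, and she has made all the bids that precede it. So the bids of the run form a closed set. This proves the first assertion.

To insert an absent agent, let the others finish bidding before she starts. From then on exactly one agent has no bid held, until some bid goes to a house that has received none. At that moment the run ends. Thus exactly one house leaves $L(\M)$ and none enters.

Finally, let $y$ be the value of $|A\cap L(\M)|$ when a given agent is absent. For every label and ranking of that agent, the value is $y$ or $y-1$.
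\end{proof}

The two negative results rest on one observation. Fix a deterministic admissible mechanism and the reports of all but two agents: a buyer with value $b$ for gaining a unit, and a seller with cost $s$ for losing one. Suppose that the gains from trade never exceed $(b-s)_+$, and that they are positive only if the buyer gains a unit and the seller loses one.

\begin{lem}\label{lem:bilateral}
In this situation, the mechanism has positive gains from trade at $(b,s)=(k+\frac12,k)$ for at most one integer $k$.
\end{lem}

\begin{proof}
Suppose this happens for integers $k>l$, and consider the profile $(k+\frac12,l)$. If the buyer reports $l+\frac12$, she gains a unit and, by individual rationality, pays at most $l+\frac12$. Her truthful utility is therefore at least $k-l$. By reporting $k$, the seller likewise secures $k-l$. All other utilities are nonnegative. By budget balance the utilities sum to the gains from trade, so $2(k-l)\le k-l+\frac12$, a contradiction.
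\end{proof}

In the two remaining proofs it suffices to consider deterministic mechanisms.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let every house except house $1$ be null. Each agent's value for house $1$ is $0$ with probability $1-1/n$, and otherwise uniform on $\{1,\frac32,2,\frac52\}$. For each $i\ne1$, consider the two profiles in which $(v_{i1},v_{11})$ equals $(\frac32,1)$ or $(\frac52,2)$ and all other values vanish. By Lemma~\ref{lem:bilateral}, the mechanism falls short of the first best by at least $1/2$ on one of them. Each has probability
\[
(4n)^{-2}(1-1/n)^{n-2}\ge\frac1{16en^2}.
\]
Thus $\OPT-\GFT\ge(n-1)/(32en^2)\ge1/(64en)$. The claim follows from $\OPT\le5/2$ and $160e<500$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
We use a bilateral instance of the kind introduced in \cite{BD}. Fix an integer $K\ge2$ with $3/K<\theta$. For $1\le k\le K$, let
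\[
\pr[B=k+\tfrac12]\propto K^{-3k},\qquad \pr[S=k]\propto K^{3k}.
\]
Let $\zeta>0$ be small. Each special agent below uses an independent copy of $B$ or $S$.

In (a), the agents of the first group own identical units, and those of the second own null houses. An agent of the first group values a unit at $K+1$, except that with probability $\zeta$ she is a \emph{special seller} with value $S$. An agent of the second group values a unit at $0$, except that with probability $\zeta$ she is a \emph{special buyer} with value $B$.

In (b), an agent's marginal values for her first and second units are $(K+1,0)$ with probability $1-2\zeta$. With probability $\zeta$ she is a special buyer, with marginal values $(K+1,B)$. With probability $\zeta$ she is a special seller, with marginal values $(S,0)$.

In both settings, positive gains from trade require a special buyer and a special seller. Profiles with three or more special agents contribute $O(\zeta^3)$ for fixed $n$ and $K$. Profiles with exactly one special agent of each kind contribute $\Theta(\zeta^2)$ to $\OPT$.

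Condition on the identities of these two agents. Lemma~\ref{lem:bilateral} applies, and the pair $(B,S)=(k+\frac12,l)$ has probability proportional to $K^{3(l-k)}$. With these weights, the first best obtains at least $K/2$ from the pairs with $k=l$. The mechanism obtains at most $1/2$ from those pairs, at most $K^2\cdot K\cdot K^{-3}=1$ from the pairs with $k>l$, and at most $0$ from the rest. Hence $\GFT/\OPT\le3/K+O(\zeta)$, uniformly over mechanisms. This is less than $\theta$ for small $\zeta$.
\end{proof}

\end{document}
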